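# On Cournot-Nash-Walras equilibria and the Sonnenschein-Mantel-Debreu problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which maps can be the excess demand for $k$ rare resources traded competitively among Cournot industries. Each industry has $m\ge2$ firms with convex costs. Its inverse demand is a rescaled and shifted copy of a given smooth decreasing function $p$, whose curvature $\rho=-Tp''/p'$ is below $m+1$. If $\rho$ stays in $[-2(m+1)/(m-1),\,2]$, the law of demand holds. We prove that otherwise every $C^2$ map on a cube of prices is exactly the excess demand of $k$ industries, and that $k-1$ industries do not suffice. This is a Sonnenschein-Mantel-Debreu theorem without income effects, and it makes every nonempty compact set of nonnegative prices the price set of the Cournot-Nash-Walras equilibria of some market. If the lower curvature bound fails, or the upper one fails and $m$ is large, every $C^3$ map is obtained with constant returns to scale. For curvatures in a compact subset of the open interval, the asymmetry of the Jacobian is bounded by an explicit angle, and for nonaffine $p$ the strict form of this bound is locally sufficient.

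**Keywords** Cournot-Nash-Walras equilibrium · Excess demand · Sonnenschein-Mantel-Debreu theorem · Demand curvature · Variational inequality · Stability

## 1 Introduction and preliminaries

Building on a model of Flåm [8], Outrata, Ferris, Červinka and Outrata [18] studied Cournot oligopolists who take as given the price of a rare resource, such as an emission permit. They assumed a strictly convex inverse demand and a concave industry revenue. They proved that Cournot-Nash-Walras (CNW) equilibria exist and, under a nondegeneracy condition, depend on the data in a Lipschitzian way. The authority issuing the resource can then predict its price and optimize its supply.

The relation between supply and price is governed by the excess demand $z$ for the resources, so one would like to know which maps $z$ can occur. For consumers, the theorem of Sonnenschein, Mantel and Debreu [20, 14, 5] says that essentially all maps do, because of income effects. For price-taking firms, $z$ is the gradient of a concave function. Cournot firms have no income effects either. It is known that a tax can increase the pollution of an asymmetric oligopoly [13], and there are sufficient conditions for well-behaved aggregate responses [11, 12]. To our knowledge, no realization theorem has been available.

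In this paper we prove such theorems. Fix $m\ge2$ and a smooth function $p$ with $p'<0$ whose curvature $\rho(T)=-Tp''(T)/p'(T)$ is below $m+1$. Several industries share $k$ resources. Each has $m$ firms with convex costs and an inverse demand obtained from $p$ by a change of units and an additive constant. The answer depends on the condition

$$-\frac{2(m+1)}{m-1}\le\rho(T)\le2\quad\text{for all }T.\tag{1}$$

The assumptions of [18] give $0\le\rho\le2$.

- If (1) fails at a single point, every $C^2$ map on a cube of prices is exactly the excess demand of $k$ industries (Theorem 2). The number $k$ is optimal (Theorem 1). Every variational inequality on $[0,L]^k$ with a $C^2$ map then describes the equilibrium prices of a CNW market (Theorem 7).
- If the lower bound in (1) fails, or the upper bound fails and $m$ is large, ordinary technologies suffice. Every $C^3$ map is obtained with constant returns to scale, and without production bounds if $p$ is concave on $(0,\infty)$ (Theorem 5). For $k=1$, every $C^1$ function is obtained in the original model of [18] (Theorem 6).
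- If (1) holds, $-z$ is monotone and the asymmetry of its Jacobian is limited by an explicit angle (Theorem 1). For nonaffine $p$, every $C^2$ map satisfying this restriction strictly at a point is an excess demand near that point (Theorem 3).
- With $N<k$ industries and Lipschitzian outputs, the Jacobian of $z$ is symmetric and negative semidefinite on a subspace of codimension $N$ (Theorem 1). If (1) fails, the strict form of this condition is locally sufficient for smooth maps satisfying a constant rank assumption (Theorem 4).

Condition (1) itself is not new. It expresses the monotonicity of the negative marginal revenues, from which the law of demand follows at once. For convex $p$ see [19, Lemma 12.2]. The sharp bound for concave $p$ is [10, Lemma 3.3], where the criterion is credited to Harks; see also [1]. Hajiaghayi and Mahdavi [10] use it to locate the onset of PPAD-hardness for multi-market firms. Chen, Paparas and Yannakakis [3] derive hardness for exchange markets from a single nonmonotone example. These results concern computation and do not describe the attainable maps.

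We borrow three ideas from consumer theory. The first is to add a small multiple of the target to a strictly concave background and then enlarge the economy, as in Mantel [15]. The second is to treat demand as a differential form, as in Chiappori and Ekeland [4]. The third is that a small number of agents leaves restrictions on a subspace [6, 9]. The role of income effects is taken here by identity (9) below: the curl of an industry's demand comes from the joint variation of its concentration and of the slope of its inverse demand.

Section 2 describes the model and Section 3 derives the restrictions. Section 4 contains the realization theorems for general convex costs, and Section 5 those for special technologies. Section 6 draws the consequences for stability.

We write $\mathbf 1$ for the vector of ones, $e_j$ for the unit vectors, $|\cdot|$ for the Euclidean norm and $N_K$ for the normal cone to a convex set $K$. Gradients are columns, and $\nabla z$ is the Jacobian of a map $z$. Cubes are compact, have nonempty interior and have edges parallel to the axes. A map on a cube is $C^r$ if it has a $C^r$ extension to $\mathbb R^k$.

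Definiteness of a matrix refers to its quadratic form and does not presuppose symmetry. For $\theta\in[0,90^\circ)$, a real square matrix $M$ is *$\theta$-sectorial* if it is positive semidefinite and

$$|\langle M\xi,\eta\rangle-\langle M\eta,\xi\rangle|\le\tan\theta\,\big(\langle M\xi,\xi\rangle+\langle M\eta,\eta\rangle\big)\quad\text{for all }\xi,\eta .$$

Such matrices form a closed convex cone which contains the symmetric positive semidefinite ones. The property is preserved by $M\mapsto M^\top$ and $M\mapsto Y^\top MY$.

We will need three classical facts.

**Proposition 1**

(i) *If all principal minors of $M$ are positive and $\xi\ne0$, then $\xi_i(M\xi)_i>0$ for some $i$.*

(ii) *(Borsuk-Ulam) A continuous map from a sphere in $\mathbb R^k$ to $\mathbb R^N$, $N<k$, takes equal values at two antipodal points.*

(iii) *(Darboux) A closed $C^\infty$ two-form of constant rank $2n$ can be written locally as $\sum_{h=1}^n dU_h\wedge dV_h$, where the $C^\infty$ functions $U_h,V_h$ have linearly independent differentials.*

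See [7], [17] and [2], respectively.

## 2 Problem formulation

There are $k$ resources with supply $\Xi\in\operatorname{int}\mathbb R^k_+$ and prices $\pi\in\mathbb R^k_+$. There are $N$ industries with $m\ge2$ firms each. Firm $i$ of industry $h$ chooses its output $y_i^h$ and its holdings $x_i^h\in\mathbb R^k_+$ of the resources in order to

$$\text{minimize}\quad c_i^h(y_i^h,x_i^h)+\langle\pi,x_i^h\rangle-P_h(T_h)\,y_i^h,\qquad T_h=\langle\mathbf 1,y^h\rangle.\tag{2}$$

Initial endowments only add a constant to (2) and are omitted. The following hypotheses are in force throughout.

H1: $p$ is $C^\infty$ on an open interval $\mathcal I\subset(0,\infty)$, and $p'<0$.

H2: $\rho(T)<m+1$ for all $T\in\mathcal I$.

H3: $P_h(T)=\alpha_hp(T/\beta_h)+\gamma_h$ with $\alpha_h,\beta_h>0$ and $\gamma_h\in\mathbb R$.

H4: Each $c_i^h$ is proper, lower semicontinuous and convex, with domain in $A_i^h\times\mathbb R^k_+$. The $A_i^h\subset\mathbb R_+$ are compact intervals with $\sum_iA_i^h\subset\beta_h\mathcal I$.

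H2 says that the sum of the marginal revenues in an industry has a negative derivative with respect to total output. The transformations in H3 preserve the range of the curvature. As in [8], costs may depend on the holdings. The model of [18] is the case $N=k=1$ in which $c_i(y_i,x_i)$ equals a function $f_i(y_i)$ if $y_i\in A_i$ and $x_i\ge q_i(y_i)$, and $+\infty$ otherwise.

**Definition 1** A pair $(y,x)$ is a *Cournot-Nash equilibrium at $\pi$* if every firm solves (2), given the outputs of its rivals. Put $X=\sum_{h,i}x_i^h$. If also $X\le\Xi$ and $\langle\pi,\Xi-X\rangle=0$, then $(\pi,y,x)$ is a *CNW equilibrium*.

**Definition 2** A market *generates* a map $z$ on an open set $U\subset\operatorname{int}\mathbb R^k_+$ if at each $\pi\in U$ it has exactly one Cournot-Nash equilibrium, and this equilibrium satisfies $X-\Xi=z(\pi)$.

Thus none of our results relies on a selection among several Cournot-Nash equilibria.

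*Remark 1* Replace $P_h(T)$, $c_i^h(t,x)$ and $\Xi$ by $P_h(T/w)$, $w\,c_i^h(t/w,x/w)$ and $w\Xi$, where $w>0$. All equilibrium quantities, and hence $z$, are multiplied by $w$. We call this *enlarging the market by $w$*. Further, adding $\gamma$ to $P_h$ and $\gamma t+\text{const}$ to the costs $c_i^h(t,x)$ does not change the equilibria. In all our constructions, product prices, costs and marginal costs can therefore be made positive on the relevant compact ranges. We do not study the narrower class in which marginal costs must be positive while $\gamma_h=0$.

Consider one industry with inverse demand $p$. A *state* is a vector $y\in\mathbb R^m_+$ with $T=\langle\mathbf 1,y\rangle\in\mathcal I$, and $s=y/T$ is its vector of market shares. The marginal revenues are $r_i(y)=p(T)+y_ip'(T)$, and

$$J(y):=-\nabla r(y)=|p'|(I+\mathbf 1\mathbf 1^\top)-p''\,y\mathbf 1^\top=|p'|\big(I+(\mathbf 1-\rho s)\mathbf 1^\top\big).\tag{3}$$

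The corresponding objects for $P_h$ are denoted by $r^h$ and $J_h$. One has $J_h(y)=(\alpha_h/\beta_h)J(y/\beta_h)$. Put

$$\chi(y)=\frac{\rho^2(m|s|^2-1)}{4(m+1-\rho)},\qquad \Lambda=\sup_{T\in\mathcal I}\frac{(m-1)\rho(T)^2}{4(m+1-\rho(T))}.\tag{4}$$

Then $0\le\chi\le\Lambda$, and $\Lambda=0$ exactly when $p$ is affine. Since

$$(m-1)\rho^2-4(m+1-\rho)=(\rho-2)\big((m-1)\rho+2(m+1)\big),$$

condition (1) is equivalent to $\Lambda\le1$. In that case we set $\theta^*=\arcsin\sqrt\Lambda$.

**Lemma 1** *Let $y$ be a state, $J=J(y)$, $\chi=\chi(y)$ and $\mathcal V=\operatorname{span}\{\mathbf 1,y\}$.*

(i) *If $\chi\le1$, then $J$ is positive semidefinite.*

(ii) *If $\chi<1$, then $J$ is positive definite and $\theta$-sectorial with $\sin^2\theta=\chi$. If $0<\chi<1$, then $\mathcal V$ has a basis $D=(d^1,d^2)$ such that*

$$D^\top J^\top D=\begin{pmatrix}1&\tau\\-\tau&1\end{pmatrix},\qquad\tau=\tan\theta .$$

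(iii) *If $\chi>1$, there is $d\in\mathcal V$ with $\langle Jd,d\rangle<0$ and $\langle\mathbf 1,d\rangle\ne0$.*

*Proof* Write $s=\mathbf 1/m+\sigma f$, where $f\perp\mathbf 1$ is a unit vector and $\sigma^2=|s|^2-1/m$. On $\{\mathbf 1,f\}^\perp$ the matrix $J/|p'|$ is the identity. On the span of the orthonormal vectors $\mathbf 1/\sqrt m$ and $f$ it acts by

$$\begin{pmatrix}m+1-\rho&0\\-\nu&1\end{pmatrix},\qquad\nu=\rho\sigma\sqrt m,\qquad \nu^2=4(m+1-\rho)\chi .$$

The symmetric part of this block has a positive diagonal and determinant $(m+1-\rho)(1-\chi)$. This gives all assertions on definiteness.

Let $\chi<1$ and pass to a basis which is orthonormal for the symmetric part. The square of the off-diagonal entry of the skew part becomes $\nu^2/(4(m+1-\rho)(1-\chi))=\tan^2\theta$. Its sign is changed by swapping the basis vectors. Sectoriality follows from the inequality $2|\det(\xi,\eta)|\le|\xi|^2+|\eta|^2$ in $\mathbb R^2$.

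Finally, $\langle\mathbf 1,d\rangle=0$ would imply $\langle Jd,d\rangle=|p'||d|^2\ge0$. ∎

**Definition 3** A state $y$ is *regular* if all $y_i>0$, $\chi(y)>0$ and $\sum_i(\rho s_i-1)_+<1$.

Note that $\chi(y)>0$ means that $p''(T)\neq0$ and that $y$ is not a multiple of $\mathbf 1$.

**Lemma 2** *If $0<\Lambda\le1$, then $\chi<\Lambda$ at all regular states, and the supremum of $\chi$ over these states is $\Lambda$. If $\Lambda>1$, there is a regular state with $\chi>1$.*

*Proof* Suppose that $0\ne\rho(T)\le2$. Every positive share vector $s\ne\mathbf 1/m$ then gives a regular state, because $\sum_i(2s_i-1)_+<1$. As $s\to e_1$, the value of $\chi$ approaches from below the quotient that defines $\Lambda$ in (4). This proves the first claim, and the second one when the lower bound in (1) fails.

Now let $2<\rho(T)<m+1$. Take $\rho s_1=2$ and $\rho s_i=(\rho-2)/(m-1)<1$ for $i\ge2$. Then $m|s|^2-1=(ms_1-1)^2/(m-1)$, and so

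$$\chi=\frac{(2m-\rho)^2}{4(m-1)(m+1-\rho)}=1+\frac{(\rho-2)^2}{4(m-1)(m+1-\rho)}>1 .$$

Moving a small share from firm 1 to the other firms makes the state regular. ∎

## 3 Restrictions on the excess demand

In a Cournot-Nash equilibrium at $\pi$, every firm satisfies the optimality condition

$$\big(r_i^h(y^h),-\pi\big)\in\partial c_i^h(y_i^h,x_i^h).\tag{5}$$

Subdifferentials of convex functions are monotone. For equilibria $(y,x)$ at $\pi$ and $(\tilde y,\tilde x)$ at $\tilde\pi$ we therefore have

$$\langle X-\tilde X,\pi-\tilde\pi\rangle\le\sum_h\langle r^h(y^h)-r^h(\tilde y^h),\,y^h-\tilde y^h\rangle.\tag{6}$$

**Proposition 2** *Let a market generate a $C^1$ map $z$ on $U$, and let its equilibrium outputs $y^h(\cdot)$ be locally Lipschitz. Put $Y_h=\nabla y^h$. Then, almost everywhere in $U$,*

$$-\nabla z=\sum_hY_h^\top J_h(y^h)^\top Y_h+S,\tag{7}$$

*where $S$ is symmetric and positive semidefinite.*

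*Proof* Let the index $i$ run over all firms of the market, and let $\mu_i(\pi)$ be the equilibrium marginal revenue of firm $i$. By (5), the pair $(y_i(\pi),x_i(\pi))$ maximizes $\mu_i(\pi)t-\langle\pi,x\rangle-c_i(t,x)$ over $(t,x)$. The sum $\Psi(\pi)$ of these maxima thus satisfies

$$\Psi(\tilde\pi)-\Psi(\pi)\ge\sum_iy_i(\pi)\big(\mu_i(\tilde\pi)-\mu_i(\pi)\big)-\langle X(\pi),\tilde\pi-\pi\rangle .$$

Interchanging $\pi$ and $\tilde\pi$ gives an upper bound, which locally differs from this lower bound by $O(|\tilde\pi-\pi|^2)$. Hence $\Psi$ is locally Lipschitz and $\nabla\Psi=\sum_iy_i\nabla\mu_i-X$ almost everywhere.

The distributional Jacobian of $\nabla\Psi$ is symmetric. By mollifying $\mu_i$ one sees that the distributional Jacobian of $y_i\nabla\mu_i$ has the same skew part as $\nabla\mu_i\nabla y_i^\top$. It follows that

$$S:=-\nabla z+\sum_i\nabla\mu_i\nabla y_i^\top=-\nabla z-\sum_hY_h^\top J_h^\top Y_h$$

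is symmetric almost everywhere. To see that it is positive semidefinite, put $\tilde\pi=\pi+t\xi$ in (6), divide by $t^2$ and let $t\to0$. ∎

**Theorem 1** *Let a market with $N$ industries generate a $C^1$ map $z$ on $U$.*

(i) *If $\Lambda\le1$, then $\langle z(\pi)-z(\tilde\pi),\pi-\tilde\pi\rangle\le0$ for all $\pi,\tilde\pi\in U$.*

(ii) *If $\Lambda<1$, then $-\nabla z(\pi)$ is $\theta^*$-sectorial for all $\pi\in U$.*

(iii) *If $N<k$, every sphere in $U$ contains antipodal points $\pi,\tilde\pi$ which satisfy the inequality in (i). In particular, fewer than $k$ industries cannot generate $z(\pi)=\pi$ on any nonempty open set.*

(iv) *If $N<k$ and the equilibrium outputs are locally Lipschitz, then for each $\pi\in U$ the bilinear form of $-\nabla z(\pi)$ is symmetric and positive semidefinite on some subspace of dimension $k-N$.*

*Proof* (i) By Lemma 1, the right-hand side of (6) is nonpositive.

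(ii) The matrices $J_h$ are uniformly positive definite on the compact sets $\prod_iA_i^h$. So (6) gives $|y-\tilde y|^2\le C|z(\pi)-z(\tilde\pi)||\pi-\tilde\pi|$, and the outputs are locally Lipschitz. By Lemma 1, every term on the right of (7) is $\theta^*$-sectorial. The claim thus holds almost everywhere, and by continuity everywhere.

(iii) The equilibria are locally bounded, because $0\le x_i^h\le\Xi+z(\pi)$. Limits of equilibria are equilibria, by the lower semicontinuity of the costs. Uniqueness therefore makes $\pi\mapsto(T_1,\dots,T_N)$ continuous. Proposition 1(ii) provides antipodal points at which all the totals coincide. For these points the right-hand side of (6) equals $\sum_hP_h'(T_h)|y^h-\tilde y^h|^2\le0$.

(iv) Where (7) holds, take a subspace of dimension $k-N$ on which the $N$ linear forms $\xi\mapsto\langle\mathbf 1,Y_h\xi\rangle$ vanish. By (3), $\langle J_hY_h\xi,Y_h\eta\rangle=|P_h'|\langle Y_h\xi,Y_h\eta\rangle$ on this subspace, which gives the claim. It extends to all points by the continuity of $\nabla z$ and the compactness of the Grassmannian. ∎

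For affine $p$ we have $\theta^*=0$, so $\nabla z$ is symmetric, as for price-taking firms.

## 4 Realization of a prescribed excess demand

### 4.1 Construction of the firms

We first prescribe the outputs as functions of $\pi$ and then look for costs which support them. Until the final enlargement, all industries have the inverse demand $p$. Fix a regular state $\bar y$ with total $\bar T$, and put

$$\bar J=J(\bar y),\qquad A_i=[\bar y_i-\delta,\bar y_i+\delta],\qquad B_\delta=\textstyle\prod_iA_i .$$

**Lemma 3** *There is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$, let $f_i$ be convex $C^1$ functions on $A_i$, and let $y\in B_\delta$ satisfy $r_i(y)=f_i'(y_i)$ for all $i$. Then $y$ is the unique equilibrium of the Cournot game on $B_\delta$ with costs $f_i$.*

*Proof* The principal minor of $\bar J/|p'|$ with index set $F$ equals $1+\sum_{i\in F}(1-\rho s_i)$, which is positive by regularity. Choose $\delta_0$ so that $B_{\delta_0}$ consists of positive states and all matrices in the convex hull of $J(B_{\delta_0})$ have positive principal minors. Each profit is then concave in the firm's own output, so $y$ is an equilibrium.

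If $\tilde y$ is another equilibrium, the optimality conditions give

$$(r_i(y)-r_i(\tilde y))(y_i-\tilde y_i)\ge(f_i'(y_i)-f_i'(\tilde y_i))(y_i-\tilde y_i)\ge0\quad\text{for all }i.$$

But $r(y)-r(\tilde y)=-\tilde J(y-\tilde y)$ for some $\tilde J$ in the above hull. Proposition 1(i) yields $\tilde y=y$. ∎

**Lemma 4** *Let $K\subset\mathbb R^k_+$ be a cube and $\delta\le\delta_0$. Let $y^h:K\to B_\delta$ and $g_i^h:K\to\mathbb R$ be $C^1$, and put $\mu_i^h=r_i\circ y^h$. Assume that for each $t\in A_i$ the function $t\mu_i^h+g_i^h$ is concave on $K$ and has a nonnegative gradient. Define*

$$c_i^h(t,x)=\max_{\sigma\in K}\big\{t\mu_i^h(\sigma)+g_i^h(\sigma)-\langle\sigma,x\rangle\big\}\quad\text{on }A_i\times\mathbb R^k_+,\tag{8}$$

*and $c_i^h=+\infty$ elsewhere. Put $\hat x_i^h=y_i^h\nabla\mu_i^h+\nabla g_i^h$. Then H4 holds, and the Cournot-Nash equilibria at $\pi\in K$ are exactly the pairs with outputs $y^h(\pi)$ and holdings*

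$$x_i^h\in\mathbb R^k_+\cap\big(\hat x_i^h(\pi)-N_K(\pi)\big).$$

*In particular, the market generates $\sum_{h,i}\hat x_i^h-\Xi$ on $\operatorname{int}K$.*

*Proof* We omit the indices. The function (8) is a maximum of affine functions over a compact set, so it is convex and continuous on its closed domain. For $\pi\in K$ we have

$$c(t,x)+\langle\pi,x\rangle\ge t\mu(\pi)+g(\pi).$$

Equality holds exactly when the maximum in (8) is attained at $\pi$. By concavity, this means $t\nabla\mu(\pi)+\nabla g(\pi)-x\in N_K(\pi)$. The choice $x=t\nabla\mu(\pi)+\nabla g(\pi)\ge0$ is feasible and gives equality. After minimization over $x$, each firm therefore has the constant marginal cost $\mu_i^h(\pi)=r_i(y^h(\pi))$, and Lemma 3 applies. ∎

To each state we assign the two numbers

$$u=\tfrac12|y|^2,\qquad v=p'(T).$$

Let $R$ be a primitive of $Tp'(T)$. If $y$ depends on $\pi$ and $\mu_i=r_i\circ y$, then $\nabla\mu_i=p'\nabla T+y_i\nabla v+v\nabla y_i$. Multiplying by $y_i$ and summing, we obtain

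$$\sum_{i=1}^my_i\nabla\mu_i=\nabla\big(R(T)+uv\big)+u\nabla v.\tag{9}$$

Up to a gradient, industry $h$ thus demands $u_h\nabla v_h$. The next lemma shows when the remaining gradient can be supplied by the functions $g_i^h$.

**Lemma 5** *Let $K\subset\mathbb R^k_+$ be a cube and $\delta\le\delta_0$. Let $z:K\to\mathbb R^k$ and $y^h:K\to B_\delta$, $h=1,\dots,N$, be $C^2$. Put $Y_h=\nabla y^h$, and let $\kappa$ bound the operator norms of all $\nabla^2\mu_i^h$ on $K$. Assume that, everywhere on $K$, the map $z-\sum_hu_h\nabla v_h$ has a symmetric Jacobian and*

$$-\langle\nabla z\,\xi,\xi\rangle-\sum_h\langle J(y^h)Y_h\xi,Y_h\xi\rangle\ge2Nm\delta\kappa|\xi|^2\quad\text{for all }\xi.\tag{10}$$

*Then there is a market as in Lemma 4 with $\sum_{h,i}\hat x_i^h=\Xi+z$ on $K$.*

*Proof* By (9), the $C^1$ map $z-\sum_{h,i}(y_i^h-\bar y_i)\nabla\mu_i^h$ has a symmetric Jacobian. It therefore equals $Nm\nabla g$ for some $C^2$ function $g$, and

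$$Nm\nabla^2g=\nabla z+\sum_hY_h^\top J(y^h)^\top Y_h-\sum_{h,i}(y_i^h-\bar y_i)\nabla^2\mu_i^h .$$

By (10), $\langle\nabla^2g\,\xi,\xi\rangle\le-\delta\kappa|\xi|^2$. Hence $(t-\bar y_i)\mu_i^h+g$ is concave for every $t\in A_i$. Put

$$g_i^h(\pi)=g(\pi)-\bar y_i\mu_i^h(\pi)+a\langle\mathbf 1,\pi\rangle,$$

with $a>0$ so large that the gradients in Lemma 4 are nonnegative. Then $\sum_{h,i}\hat x_i^h=z+Nma\mathbf 1$, and we take $\Xi=Nma\mathbf 1$. ∎

*Remark 2* Suppose that $z$ and the $y^h$ are $C^2$ near $\bar\pi\in\operatorname{int}\mathbb R^k_+$, that $y^h(\bar\pi)=\bar y$, and that the symmetry assumption holds near $\bar\pi$. Suppose also that the left-hand side of (10) is positive definite at $\bar\pi$. Then $z$ is generated near $\bar\pi$. Indeed, fix $\kappa$ on some neighborhood, then choose $\delta$ small, and finally choose a small cube $K$ centered at $\bar\pi$.

The numbers $u$ and $v$ can be prescribed independently. On the plane $\mathcal V=\operatorname{span}\{\mathbf 1,\bar y\}$, the map $y\mapsto(u,v)$ has at $\bar y$ the derivative

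$$d\mapsto\big(\langle\bar y,d\rangle,\ p''(\bar T)\langle\mathbf 1,d\rangle\big),$$

which is invertible because $\chi(\bar y)>0$. We denote by $\mathcal Y(u,v)\in\mathcal V$ the smooth local inverse, with $\mathcal Y(\bar u,\bar v)=\bar y$.

### 4.2 Global realization

We can now prove the main result.

**Theorem 2** *Assume that (1) fails. Let $K=[0,L]^k$ with $L>0$, and let $z:K\to\mathbb R^k$ be any $C^2$ map. Then there is a market with $k$ industries which generates $z$ on $\operatorname{int}K$. The number $k$ cannot be lowered in general.*

*Proof* By Lemmas 1 and 2 we may choose the regular state $\bar y$ and a vector $d\in\mathcal V$ so that $\langle\bar Jd,d\rangle<0$ and $\langle\mathbf 1,d\rangle\ne0$. Put $\dot u=\langle\bar y,d\rangle$ and $\dot v=p''(\bar T)\langle\mathbf 1,d\rangle\ne0$. For small $\varepsilon>0$ and $h=1,\dots,k$ define

$$u_h(\pi)=\bar u+\varepsilon\dot u\,\pi_h+\varepsilon^2z_h(\pi)/\dot v,\qquad v_h(\pi)=\bar v+\varepsilon\dot v\,\pi_h,\qquad y^h=\mathcal Y(u_h,v_h).$$

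We apply Lemma 5 to the map $\varepsilon^3z$. First,

$$\varepsilon^3z-\sum_hu_h\nabla v_h=-\varepsilon\dot v\sum_h(\bar u+\varepsilon\dot u\,\pi_h)e_h$$

has a diagonal Jacobian. Next, uniformly on $K$,

$$y^h=\bar y+O(\varepsilon),\qquad Y_h=\varepsilon\,d\,e_h^\top+O(\varepsilon^2),\qquad\nabla^2\mu_i^h=O(\varepsilon^2).$$

The last estimate holds because the first derivatives of $(u_h,v_h)$ are $O(\varepsilon)$ and the second ones are $O(\varepsilon^2)$. We may thus take $\delta=O(\varepsilon)$ and $\kappa=O(\varepsilon^2)$, so the right-hand side of (10) is $O(\varepsilon^3)|\xi|^2$. The left-hand side equals

$$\big(-\varepsilon^2\langle\bar Jd,d\rangle+O(\varepsilon^3)\big)|\xi|^2 .$$

Hence (10) holds for small $\varepsilon$, and $\varepsilon^3z$ is generated. Enlarging the market by $\varepsilon^{-3}$ gives $z$. The last assertion is Theorem 1(iii). ∎

In this market the total output of industry $h$ depends only on $\pi_h$. The component $z_h$ is carried by the way this total is divided among the firms.

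### 4.3 Local realization

The next two theorems are converses to parts (ii) and (iv) of Theorem 1.

**Theorem 3** *Assume that (1) holds and $p$ is not affine. Let $z$ be $C^2$ near $\bar\pi\in\operatorname{int}\mathbb R^k_+$. Suppose that $M=-\nabla z(\bar\pi)$ is positive definite and $\theta$-sectorial for some $\theta<\theta^*$. Then a market with $k$ industries generates $z$ on a neighborhood of $\bar\pi$.*

*Proof* By Lemmas 1 and 2 we may choose $\bar y$, $D=(d^1,d^2)$ and $\tau$ as in Lemma 1(ii), with $\tau>\tan\theta$. Let $M_s$ and $M_a$ be the symmetric and skew parts of $M$. The matrix $H=M_s-\varepsilon I+(\mathrm i/\tau)M_a$ is Hermitian, and for $w=\xi+\mathrm i\eta$ we have

$$w^*Hw\ge\Big(1-\frac{\tan\theta}\tau\Big)\big(\langle M\xi,\xi\rangle+\langle M\eta,\eta\rangle\big)-\varepsilon|w|^2 .$$

Fix $\varepsilon>0$ such that $H$ is positive definite. Then $H=WW^*$ for an invertible complex matrix $W$. Write its columns as $a_h-\mathrm ib_h$ and put $Y_h=d^1a_h^\top+d^2b_h^\top$. Comparing real and imaginary parts, we get

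$$\sum_hY_h^\top\bar J^\top Y_h=\sum_h\big(a_ha_h^\top+b_hb_h^\top+\tau(a_hb_h^\top-b_ha_h^\top)\big)=M-\varepsilon I.\tag{11}$$

The vectors $Y_h^\top\mathbf 1$ are the columns of $\operatorname{Re}(\omega W)$, where $\omega=\langle\mathbf 1,d^1\rangle+\mathrm i\langle\mathbf 1,d^2\rangle\ne0$. The function $t\mapsto\det\operatorname{Re}(e^{\mathrm it}\omega W)$ is a trigonometric polynomial in which $e^{\mathrm ikt}$ has the nonzero coefficient $(\omega/2)^k\det W$. After replacing $W$ by a suitable $e^{\mathrm it}W$, we may thus assume that these vectors form a basis of $\mathbb R^k$.

Put $\dot u_h=Y_h^\top\bar y$ and $\dot v_h=p''(\bar T)Y_h^\top\mathbf 1$. Define $C^2$ functions $f_h$ by

$$\sum_hf_h(\pi)\dot v_h=z(\pi)-z(\bar\pi)+M(\pi-\bar\pi).$$

They vanish at $\bar\pi$ together with their gradients. Set

$$u_h=\bar u+\langle\dot u_h,\pi-\bar\pi\rangle+f_h,\qquad v_h=\bar v+\langle\dot v_h,\pi-\bar\pi\rangle,\qquad y^h=\mathcal Y(u_h,v_h).$$

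Then $\nabla y^h(\bar\pi)=Y_h$. The map $z-\sum_hu_h\nabla v_h$ is affine, and by (11) its Jacobian is

$$-M-\sum_h\dot v_h\dot u_h^\top=-\varepsilon I-\sum_h\big(Y_h^\top\bar J^\top Y_h+\dot v_h\dot u_h^\top\big).$$

This matrix is symmetric by (3). At $\bar\pi$ the left-hand side of (10) equals $\varepsilon|\xi|^2$, so Remark 2 applies. ∎

**Theorem 4** *Assume that (1) fails and $1\le N<k$. Let $z$ be $C^\infty$ near $\bar\pi\in\operatorname{int}\mathbb R^k_+$, and let $\nabla z-\nabla z^\top$ have constant rank there. Suppose that the bilinear form of $M=-\nabla z(\bar\pi)$ is symmetric and positive definite on a subspace $E$ of dimension $k-N$. Then a market with $N$ industries generates $z$ on a neighborhood of $\bar\pi$.*

*Proof* The closed form $\Omega=d(\sum_jz_jd\pi_j)$ has constant rank $2n$, and $E$ is isotropic for $\Omega(\bar\pi)$. So $E$ lies in a maximal isotropic subspace $E'$, whose codimension is $n\le N$. Write $\Omega=\sum_{h\le n}dU_h\wedge dV_h$ as in Proposition 1(iii), with all functions vanishing at $\bar\pi$. The linear symplectic group acts transitively on Lagrangian subspaces. After a linear change of $(U,V)$ we may therefore assume that $E'=\bigcap_{h\le n}\ker dV_h(\bar\pi)$.

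For $n<h\le N$ put $U_h=0$ and choose affine functions $V_h$, vanishing at $\bar\pi$, such that $E=\ker G$. Here $G$ is the matrix with rows $\nabla V_h(\bar\pi)^\top$, $h\le N$.

Take $\bar y,d,\dot u,\dot v$ as in the proof of Theorem 2. For $\lambda\ge1$ set

$$u_h=\bar u+\lambda\dot uV_h+\frac{U_h}{\lambda\dot v},\qquad v_h=\bar v+\lambda\dot vV_h,\qquad y^h=\mathcal Y(u_h,v_h).$$

Then $\sum_hdu_h\wedge dv_h=\Omega$, which is the symmetry assumption of Lemma 5. At $\bar\pi$ we have $Y_h=\lambda\,d\,\nabla V_h^\top+\lambda^{-1}\tilde d\,\nabla U_h^\top$, with a vector $\tilde d$ independent of $\lambda$. Hence there are constants $c,C>0$, independent of $\lambda$, such that

$$\langle M\xi,\xi\rangle\ge c|\xi|^2-C|G\xi|^2,$$

$$-\sum_h\langle\bar JY_h\xi,Y_h\xi\rangle\ge c\lambda^2|G\xi|^2-C|G\xi||\xi|-C\lambda^{-2}|\xi|^2 .$$

For large $\lambda$ the sum of the right-hand sides is positive for all $\xi\ne0$, and Remark 2 applies. ∎

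*Remark 3* The test example in [18, Section 5] has $m=5$ and demand elasticity $1.3$. Thus $\rho=23/13$, $\Lambda=529/715$ and $\theta^*\approx59.3^\circ$. By Theorems 1 and 3, this is the sharp angle for industries with that demand curve which share $k\ge2$ resources. For elasticity one, $\Lambda=1$, and every $C^2$ map with a negative definite Jacobian occurs locally. Theorems 3 and 4 are local, and we make no claim that their hypotheses suffice on a large cube.

## 5 Special technologies

The firms of Theorem 2 have narrow production bounds and overhead inputs, and their marginal costs may fall when a resource becomes dearer. We now give constructions in which marginal costs increase with the price of every resource.

**Definition 4** A regular state $\bar y$ is a *Giffen state* if $\langle b,\bar J^{-1}b\rangle<0$ for some $b\in\operatorname{int}\mathbb R^m_+$.

To interpret this, let the firms have linear costs and need $b_i$ units of a single resource per unit of output. At $\bar y$, their total demand for the resource then has the positive slope $-\langle b,\bar J^{-1}b\rangle$. This is the type of effect found in [13].

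**Lemma 6** *A Giffen state exists if $\rho(T)<-2(m+1)/(m-1)$ for some $T$. If $\rho(T)>2$ for some $T$, a Giffen state exists for all sufficiently large $m$.*

*Proof* By (3) and the Sherman-Morrison formula, $\langle b,J^{-1}b\rangle$ has the sign of

$$\Delta=(m+1-\rho)|b|^2-\langle\mathbf 1-\rho s,b\rangle\langle\mathbf 1,b\rangle .$$

In the first case take $s=e_1$ and $b=\mathbf 1+e_1$. Then $\Delta=2(m+1)+(m-1)\rho<0$.

In the second case put $t=\rho s$ and $b=2\cdot\mathbf 1-t$. Then

$$\Delta=(\rho-2)^2-(m-1)(|t|^2-4).$$

Choose $t_2=\min\{1,\rho-2\}$ and $t_1\in(1,2)$ with $t_1^2+t_2^2>4$. Divide the remainder $\rho-t_1-t_2$ among finitely many entries not exceeding 1, and let all further entries be zero. Then $b$ is positive, $\sum_i(t_i-1)_+<1$, and $\Delta<0$ for large $m$.

In both cases a small perturbation of $s$ makes all shares positive and gives a regular state. ∎

By (3), $\mathbf 1^\top\bar J=|p'|(m+1-\rho)\mathbf 1^\top$. At a Giffen state, the vector $d=-\bar J^{-1}b$ therefore satisfies

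$$\langle b,d\rangle>0,\qquad\langle\mathbf 1,d\rangle<0.\tag{12}$$

### 5.1 Constant returns to scale

If $g_i^h=0$, formula (8) is positively homogeneous in $(t,x)$. The firm then has constant returns to scale, and $\mu_i^h$ is its unit cost function. Since no $g_i^h$ is available to absorb the gradient in (9), a different argument is needed.

**Theorem 5** *Assume that a Giffen state exists. Let $K=[0,L]^k$, and let $z:K\to\mathbb R^k$ be any $C^3$ map. Then $z$ is generated on $\operatorname{int}K$ by $k$ industries with costs (8), where $g_i^h=0$ and the unit costs $\mu_i^h$ are increasing and strictly concave. If, in addition, $\mathcal I=(0,\infty)$ and $p$ is concave, the production intervals may be replaced by $\mathbb R_+$.*

*Proof* 1° *A market with constant demand.* Let $\bar y,b,d$ be as in (12). Let $\hat y(t)$ be the smooth curve through $\bar y$ defined for small $t$ by $r(\hat y(t))=r(\bar y)+tb$. Then $\hat y'(0)=d$. The function $\Gamma(t)=\int_0^t\langle b,\hat y\rangle$ satisfies $\Gamma'(0)>0$ and $\Gamma''(0)=\langle b,d\rangle>0$.

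Choose a basis $\ell_1,\dots,\ell_k$ of $\mathbb R^k$ consisting of positive vectors, and put

$$Q=\frac1k\sum_h\ell_h\ell_h^\top,\qquad a=\frac{\Gamma''(0)}{\Gamma'(0)^2}>0 .$$

For small $\varepsilon>0$ define functions $\psi_h$ on a fixed bounded convex open neighborhood of $K$ by

$$\Gamma(\psi_h(\pi))=\varepsilon\langle\ell_h,\pi\rangle+\frac{a\varepsilon^2}2\big(\langle\ell_h,\pi\rangle^2-\langle Q\pi,\pi\rangle\big).\tag{13}$$

Differentiating (13) once and twice gives

$$\nabla\psi_h=\frac{\varepsilon\ell_h}{\Gamma'(0)}+O(\varepsilon^2),\qquad\nabla^2\psi_h=-\frac{a\varepsilon^2}{\Gamma'(0)}Q+O(\varepsilon^3).$$

Put $y^h=\hat y\circ\psi_h$. For small $\varepsilon$ these outputs lie in $\operatorname{int}B_{\delta_0}$ and are not multiples of $\mathbf 1$. The unit costs $\mu_i^h=r_i(\bar y)+b_i\psi_h$ have positive gradients and negative definite Hessians. The quadratic terms in (13) cancel when summed over $h$, so the total demand is constant:

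$$\sum_{h,i}y_i^h\nabla\mu_i^h=\sum_h\Gamma'(\psi_h)\nabla\psi_h=\varepsilon\sum_h\ell_h=:\Xi_0 .$$

Further, $\nabla v_h=\varepsilon c_0\ell_h+O(\varepsilon^2)$, where $c_0=p''(\bar T)\langle\mathbf 1,d\rangle/\Gamma'(0)\ne0$. For small $\varepsilon$, the map $v=(v_1,\dots,v_k)$ is therefore a diffeomorphism of the chosen neighborhood onto its image. We fix such an $\varepsilon$.

2° *A linear equation.* We claim that there are $C^2$ functions $f_h$ with

$$\nabla\Big(\sum_hf_hv_h\Big)+\sum_hf_h\nabla v_h=z\quad\text{on }K.\tag{14}$$

Write $z=\sum_h(\zeta_h\circ v)\nabla v_h$ on $K$. Using a cutoff function, we may assume that $\zeta=(\zeta_1,\dots,\zeta_k)$ is $C^3$ on all of $\mathbb R^k$. Put

$$\Phi(w)=\int_0^1\langle tw,\zeta(tw)\rangle\,dt .$$

Integration by parts yields $\Phi(w)+\langle w,\nabla\Phi(w)\rangle=\langle w,\zeta(w)\rangle$. The $C^2$ functions $f_h=(\zeta_h-\partial_h\Phi)\circ v$ thus satisfy $\sum_hf_hv_h=\Phi\circ v$. The left-hand side of (14) is then $\sum_h(\zeta_h\circ v)\nabla v_h$, as required.

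3° *Redistribution of output.* Let $n^h=y^h-(T_h/m)\mathbf 1$, which does not vanish on $K$. For small $\lambda>0$ put

$$y^{h,\lambda}=\frac{T_h}m\mathbf 1+\Big(1+\frac{2\lambda f_h}{|n^h|^2}\Big)^{1/2}n^h .$$

This leaves $T_h$ and $v_h$ unchanged and replaces $u_h$ by $u_h+\lambda f_h$. By (9) and (14), the total demand becomes exactly $\Xi_0+\lambda z$.

As $\lambda\to0$, we have $y^{h,\lambda}\to y^h$ in $C^2(K)$. For small $\lambda$ the new outputs therefore lie in $B_{\delta_0}$, and the new unit costs $r_i\circ y^{h,\lambda}$ still have positive gradients and negative definite Hessians. Apply Lemma 4 with $g_i^h=0$ and $\Xi=\Xi_0$, and enlarge the market by $1/\lambda$.

4° *Removal of the bounds.* Let $p$ be concave on $(0,\infty)$, and use formula (8) for all $t\ge0$. Profits are concave in own output on $\mathbb R_+$, so the constructed outputs remain an equilibrium. Uniqueness follows by the classical argument of [21]. Zero total output is not an equilibrium, because $\mu_i^h<P_h(0+)$. Any other equilibrium satisfies

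$$y_i^h=(P_h(T_h)-\mu_i^h)_+/|P_h'(T_h)| .$$

The right-hand sides are nonincreasing in $T_h$ and must add up to $T_h$. This determines $T_h$ and hence $y^h$. The conclusion of Lemma 4 thus remains valid. ∎

*Remark 4* For $p(T)=1-T^n$ one has $\rho=1-n$, so Theorem 5 applies without production bounds whenever $n>(3m+1)/(m-1)$. Examples are duopolies with $p(T)=1-T^8$ and industries of six firms with $p(T)=1-T^4$. No additive constant is needed here, since all $r_i(\bar y)$ are positive when $\bar T$ is small.

### 5.2 One industry and one resource

In the model of [18] the resource cannot be substituted. Even so, the excess demand is arbitrary once a Giffen state exists.

**Theorem 6** *Assume that a Giffen state exists, and let $z:[0,L]\to\mathbb R$ be any $C^1$ function. Then there is a market in the model of [18] with strongly convex $C^2$ costs $f_i$, increasing linear technologies $q_i$ and an inverse demand as in H3, such that for each $\pi\in[0,L]$ the Cournot-Nash output $y(\pi)$ is unique and*

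$$\sum_iq_i(y_i(\pi))-\Xi=z(\pi).$$

*Proof* After a small change of $b$ we may assume that all $d_i\ne0$. By (12), both signs occur among the $d_i$. Put $w_i=(1+\sigma)b_i$ if $d_i<0$ and $w_i=\lambda b_i$ if $d_i>0$, where $\lambda>0$ is determined by $\langle w,d\rangle=0$. Since $\langle b,d\rangle>0$, we have $\lambda<1$ for small $\sigma>0$. Then $w$ is positive and $(b_i-w_i)/d_i>0$ for all $i$.

For small $\varepsilon>0$ set

$$q_i(t)=\varepsilon w_it,\qquad\Xi=\varepsilon\langle w,\bar y\rangle,\qquad y(\pi)=\bar y+\varepsilon\pi d+\varepsilon^2z(\pi)\frac{w}{|w|^2}.$$

Then $\sum_iq_i(y_i(\pi))-\Xi=\varepsilon^3z(\pi)$ and $y(\pi)\in B_{\delta_0}$. Since $y_i'=\varepsilon d_i+O(\varepsilon^2)$ does not vanish, the equation

$$f_i'(y_i(\pi))=r_i(y(\pi))-\varepsilon w_i\pi$$

defines, up to a constant, a $C^2$ function $f_i$ on the interval $y_i([0,L])$. Differentiating and using $-\bar Jd=b$, we obtain

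$$f_i''=(b_i-w_i)/d_i+O(\varepsilon)>0 .$$

Extend $f_i$ to $\mathbb R$ by its second-order Taylor polynomials at the two endpoints. By Lemma 3, applied to the costs $f_i+\pi q_i$ on $B_{\delta_0}$, the vector $y(\pi)$ is the unique equilibrium output. It remains to enlarge the market by $\varepsilon^{-3}$. ∎

Give the firms the endowments $q_i(\bar y_i)$ before the enlargement, and normalize as in Remark 1. Then all assumptions of [18] on costs, technologies, bounds and endowments are satisfied. Only those on the inverse demand fail.

## 6 Consequences for the stability of CNW equilibria

For the markets of Theorems 2 and 5 we can describe all CNW equilibrium prices, for every supply that the authority may choose.

**Theorem 7** *Under the assumptions of Theorem 2 or Theorem 5, consider the market constructed there for $z$ on $K=[0,L]^k$, and replace its supply $\Xi$ by any $\Xi'\in\operatorname{int}\mathbb R^k_+$. Then $\pi\in\mathbb R^k_+$ is the price of a CNW equilibrium if and only if $\pi\in K$ and*

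$$0\in\Xi'-\Xi-z(\pi)+N_K(\pi).\tag{15}$$

*Proof* Enlargement preserves the form (8) of the costs and the conclusion of Lemma 4. Each cost (8) is Lipschitz in $x_j$ with modulus $L$. If $\pi_j>L$, no firm therefore holds resource $j$, and complementarity fails. So let $\pi\in K$, and put $\hat X=\sum_{h,i}\hat x_i^h(\pi)=\Xi+z(\pi)$.

In a CNW equilibrium, Lemma 4 gives $\hat X-X\in N_K(\pi)$. Market clearing gives $X-\Xi'\in N_{\mathbb R^k_+}(\pi)\subset N_K(\pi)$. Adding the two inclusions yields (15).

Conversely, let (15) hold, and start from the outputs $y^h(\pi)$ and the holdings $\hat x_i^h(\pi)$. For each $j$ with $\pi_j=L$, multiply the $j$th components of all holdings by $\Xi_j'/\hat X_j\in(0,1]$. By Lemma 4 the result is a Cournot-Nash equilibrium. By (15) it satisfies $X\le\Xi'$, with equality in the components where $\pi_j>0$. ∎

We obtain a counterpart of Mas-Colell's theorem on exchange economies [16].

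**Corollary 1** *If (1) fails, every nonempty compact set $E\subset\mathbb R^k_+$ is the set of CNW equilibrium prices of a market with $k$ industries. If a Giffen state exists, all firms can be given constant returns to scale.*

*Proof* Choose $L$ with $E\subset K$, a point $\pi^*\in E$, and a $C^\infty$ function $\varphi\ge0$ whose zero set is $E$. Apply Theorem 7 with $z(\pi)=\varphi(\pi)(\pi^*-\pi)$ and $\Xi'=\Xi$. All points of $E$ solve (15). Conversely, $z(\pi)\in N_K(\pi)$ implies $\varphi(\pi)|\pi^*-\pi|^2\le0$, so $\pi\in E$. ∎

The convexity of the solution set and its Lipschitzian stability, proved in [18, Proposition 3 and Theorem 3], thus have no general counterpart in our class of markets once (1) fails. The equilibrium prices may form a Cantor set. The price adjustment process $\dot\pi=z(\pi)$ may follow any $C^2$ vector field in the interior of the cube.

The same applies to the optimal choice of the supply, the problem with which [18] ends. In our constructions $\Xi$ can be made arbitrarily large, so $\Xi'-\Xi$ may range over any given bounded set. When (1) fails, the authority's problem therefore includes every mathematical program with bounded controls whose equilibrium constraint is an additively perturbed variational inequality (15) with a $C^2$ map. This holds although the firms have a unique Cournot-Nash output at every price in $K$.
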